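\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf\Large Continuously Monitored Debiased Lasso and the Optimal Information Clock in High-Dimensional Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online debiased lasso gives a confidence interval for one coefficient after each batch of a data stream. Its guarantee concerns a fixed batch and very sparse coefficients. We study inference that is valid at all batches simultaneously, with no sparsity of the coefficients. Successive debiased estimators then need not behave like a Brownian motion. We combine them, using summary statistics only, so that every two-sided Brownian boundary applies. The standard error is at most $1+o(1)$ times that of the degrees-of-freedom adjusted offline debiased lasso, for every unsaturated fit on a tuning grid. Coverage holds in finite samples if the target covariate has a known Gaussian conditional law. It holds asymptotically, over polynomial horizons, for Gaussian data with bounded signal and a sparse nodewise regression.

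For isotropic Gaussian designs with known noise level we then find the best possible performance. Take any bounded sequence of coefficient vectors, and procedures that treat the nuisance covariates symmetrically. Along subsequences, sequential testing against local alternatives reduces to observing a Brownian motion at information $N/v_N$, where $v_N$ is a Bayes prediction error after $N$ observations. Under a mild bound on $\log p$, one computationally expensive procedure attains this information at finitely many looks without knowing the coefficients. Tests based on nonnegative supermartingales in the data filtration have information at most $\sum_{i\le N}1/v_i$. For Gaussian coefficients this can be an arbitrarily small fraction of the optimum.
\end{abstract}

\section{Introduction}

Streaming data are analyzed as they arrive so that the analyst can act on them, by stopping an experiment, raising a safety alert or admitting a variable to a model. These decisions need error guarantees that hold over all looks together. In low-dimensional models there is a complete theory. Efficient score statistics on nested samples behave like a Brownian motion indexed by the Fisher information, so any boundary designed for Brownian motion can be used (Jennison and Turnbull, 1997; Scharfstein, Tsiatis and Robins, 1997).

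Han, Luo, Lin and Huang (2021) proposed the online debiased lasso (ODL) for high-dimensional streams. At each batch, ODL refits the lasso from the accumulated Gram matrix, re-evaluates all past residuals at the new fit, and corrects the bias. They prove asymptotic normality at a given batch under conditions that include $s_0s_r\log p=o(\sqrt N)$. Here $s_0$ and $s_r$ are the sparsities of the coefficients and of the nodewise regression. The early part of a high-dimensional stream is usually outside this regime, because the nuisance coefficients are still being learned.

In this paper we ask what replaces the classical theory during that period. Each new batch then contributes twice: it brings new observations, and it improves the residuals of all earlier ones. The re-evaluation step of ODL captures the second contribution, but it can destroy the Brownian structure. We show how to restore this structure without losing precision, determine the largest attainable information, and prove that test supermartingales miss the second contribution.

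\subsection{Related work}

The debiased lasso is due to Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014). Later online versions reduce the storage of ODL and cover generalized linear models, still with sparse coefficients (Han et al., 2024). For a single sample size, an inconsistent lasso can be debiased with a degrees-of-freedom adjustment (Bellec and Zhang, 2023; Celentano, Montanari and Wei, 2023). Our single-look statistic is the leave-one-covariate-out statistic of the latter paper and of the distilled conditional randomization test (Liu et al., 2022). Wang and Janson (2022) study its power, and Ahn, Lin and Mei (2022) use posterior means in such tests. Root-$N$ inference without sparsity needs some knowledge of the design; see Cai and Guo (2017), Bradic, Fan and Zhu (2022) and Lu (2026).

The asymptotic confidence sequences of Waudby-Smith et al.\ (2024) use nuisance estimators that converge. The betting tests of Shaer, Maman and Romano (2023) and Gr\"unwald, Henzi and Lardy (2024) are valid in finite samples when the conditional law of the covariate is known. They score each observation once, with a fit to its predecessors. Ramdas et al.\ (2022) showed through fork-convexity that test supermartingales can be powerless against a composite null. We use their idea to quantify the loss in regression.

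Van Lancker, Betz and Rosenblum (2022) restore independent increments in clinical trials by generalized least squares across looks. We use a regularized form of their device. The additional work is to control a growing number of looks when the nuisance fits do not converge.

\subsection{Our contributions}

\begin{itemize}
\item We construct a confidence sequence from summary statistics. At every batch, its information nearly matches that of every unsaturated offline debiased lasso fit computed so far. With a known Gaussian conditional law for the target covariate, it is valid in finite samples for all coefficients (Theorem~\ref{thm1}). For Gaussian data with bounded signal and an unknown sparse nodewise regression, it has a Wald form that is asymptotically valid over polynomial horizons (Theorem~\ref{thm2}).
\item For isotropic Gaussian designs with known noise level, we identify the sequential limit experiment under every bounded prior with a limiting learning curve $v$. It is Brownian motion with drift, run with the clock $t/v(t)$. If $\log p$ is not too large, one exactly valid procedure attains this clock at finitely many looks, for all such exchangeable priors (Theorem~\ref{thm3}). Along subsequences, the result covers every bounded deterministic coefficient vector, up to relabelling of the covariates (Theorem~\ref{thm4}).
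\item In the same model, the power of a test supermartingale is limited by the slower clock $\int_0^t ds/v(s)$ (Theorem~\ref{thm5}). The clocks agree only while the learning curve is flat.
\end{itemize}

Section~\ref{sec2} describes the procedure and Section~\ref{sec3} states the theorems. Section~\ref{sec4} works out two examples, and Section~\ref{sec5} concludes. All proofs are in the appendix.

\section{Continuously monitored debiased lasso}\label{sec2}

Batches of sizes $n_1,n_2,\dots$ arrive in sequence, and $N_b=n_1+\dots+n_b$. Write $x_i$ for the covariate of interest and $w_i\in\R^p$ for the others. The model is
\begin{equation}\label{model}
y_i=\theta x_i+w_i^\top\beta+\eps_i,\qquad x_i=w_i^\top\gamma+z_i ,
\end{equation}
where $z_i$ has variance $\sigma_z^2$ and $\theta$ is the target. At batch $b$, the symbols $x,y,z,\eps,W$ collect the first $N_b$ rows. Vectors of different lengths are padded with zeros, and $\|\cdot\|$ is the Euclidean norm.

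Let $B$ be a standard Brownian motion and fix $\alpha\in(0,1)$. A function $u:(0,\infty)\to(0,\infty]$ is a \emph{level-$\alpha$ boundary} if
\[
\PP\{|B(t)|\le u(t)\text{ for all }t>0\}\ge1-\alpha .
\]
An example is $u(t)^2=(t+t_0)\log\{(t+t_0)/(t_0\alpha^2)\}$ for any $t_0>0$ (Robbins, 1970). Every such boundary satisfies $u(t)\ge\Phi^{-1}(1-\alpha/2)\sqrt t$.

\subsection{Online lasso and the offline benchmark}

Suppose for now that $\gamma$ and $\sigma_z$ are known. Fix a reference value $\vartheta$ and let $\tilde y=y-\vartheta x$. At batch $b$, for each $\lambda$ in a finite deterministic grid $\Lambda_b\subset[0,\infty)$, compute
\[
\widehat\beta\in\arg\min_{a\in\R^p}\Big\{\frac{1}{2N_b}\|\tilde y-Wa\|^2+\lambda\|a\|_1\Big\}.
\]
Let $\mathcal A$ be the support of $\widehat\beta$, and set
\[
r=\tilde y-W\widehat\beta,\qquad d=N_b-\operatorname{rank}(W_{\mathcal A}),\qquad T=z^\top r .
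\]
The offline debiased estimator with degrees-of-freedom adjustment, and its information, are
\begin{equation}\label{offline}
\widehat\theta^{\,\off}=\vartheta+\frac{T}{\sigma_z^2\,d},\qquad I^{\off}=\frac{d^2}{\|r\|^2}.
\end{equation}
Its standard error is $1/(\sigma_z\sqrt{I^{\off}})$. Fix a small $\eta>0$. A fit is \emph{unsaturated} if $r\ne0$ and $d\ge\eta N_b$.

\subsection{Tuning and combining the looks}

At each batch, select the unsaturated fit with the largest $I^{\off}$, if there is one. Keep it as a new \emph{checkpoint} if it is the first such fit, or if its information exceeds $1+\eta$ times that of the last checkpoint.

Let $(r_k,d_k,T_k)$, $k=1,\dots,K$, be the checkpoints kept up to batch $b$. Put $\mathbf d=(d_k)$ and $\mathbf T=(T_k)$, and define
\begin{equation}\label{combine}
G_{kl}=\langle r_k,r_l\rangle+\eta\|r_k\|^2\,1\{k=l\},\qquad
M_b=\mathbf d^\top G^{-1}\mathbf T,\qquad I_b=\mathbf d^\top G^{-1}\mathbf d .
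\end{equation}
These quantities depend on $\vartheta$. The confidence set at batch $b$ is
\begin{equation}\label{exactCS}
\mathcal C_b=\{\vartheta:\ |M_b(\vartheta)|\le\sigma_z\,u(I_b(\vartheta))\}.
\end{equation}
No value is excluded before its first checkpoint.

\subsection{Online projection and the Wald form}\label{wald}

If $\gamma$ is unknown, we use the online nodewise lasso of Han et al.\ (2021). Let $\ell=\log(pn_1)$. Let $\widehat\gamma$ be the lasso fit of $x$ on $W$ at batch $b$, with penalty $A\sqrt{\ell/N_b}$. Put $\widehat z=x-W\widehat\gamma$ and $\widehat\sigma_z^2=\|\widehat z\|^2/N_b$. Each score $T$ is replaced by $\widehat T=\widehat z^\top r$, computed at the batch of its fit. This gives $\widehat M_b$.

A single reference value suffices. Compute $\check\theta=\widehat z^\top y/\widehat z^\top x$ on the first batch. Draw $U$ uniformly from $[0,1]$, and let $\vartheta$ be the point of the lattice $n_1^{-1/8}(\mathbb Z+U)$ nearest to $\check\theta$. This is Le Cam's discretization, and it avoids sample splitting. We report the interval
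\begin{equation}\label{waldCS}
\widehat\theta_b\pm(1+\eta)\frac{u(I_b)}{\widehat\sigma_zI_b},\qquad
\widehat\theta_b=\vartheta+\frac{\widehat M_b}{\widehat\sigma_z^2I_b},
\end{equation}
which is taken to be $\R$ before the first checkpoint.

\subsection{Summary}

As in ODL, the only raw data needed are those of the current batch. The cumulative Gram matrix of $(x,w,y)$ determines both lasso fits, $d$, $\|r\|$, the score and $\widehat\sigma_z$. For each checkpoint we also store $r_k^\top\tilde y$ and $W^\top r_k$. For $k<l$,
\[
\langle r_k,r_l\rangle=r_k^\top\tilde y-(W^\top r_k)^\top\widehat\beta_l ,
\]
so $G$ can be extended without revisiting old rows. For one reference value, the extra storage is $O(Kp+K^2)$ numbers.

\section{Theoretical properties}\label{sec3}

We begin with the finite-sample guarantee.

\begin{assumption}\label{A1}
Suppose that

(A1) The $z_i$ are i.i.d.\ $N(0,\sigma_z^2)$ and independent of the sequence $(w_i,\,y_i-\theta x_i)_{i\ge1}$.

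(A2) The vector $\gamma$ and the variance $\sigma_z^2$ are known, and the batch sizes are deterministic.
\end{assumption}

\begin{theorem}\label{thm1}
(a) For any data, $I_b$ is nondecreasing in $b$. Moreover, $I_b\ge I^{\off}/(1+\eta)^2$ for every unsaturated fit computed at or before batch $b$.

(b) Under Assumption~\ref{A1}, every level-$\alpha$ boundary gives
\[
\PP(\theta\in\mathcal C_b\text{ for all }b\ge1)\ge1-\alpha .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm1} places no condition on $p$, on $\beta$, or on the law of the $w_i$ and $\eps_i$ beyond (A1). Batches of size one are allowed. Part (b) holds for any fitting method that uses only $(W,\tilde y)$.
\end{remark}

We next treat an unknown design. Below, $c_0$ and $C_0$ are fixed positive constants and $n_1\to\infty$.

\begin{assumption}\label{A2}
Suppose that

(B1) The rows $(x_i,w_i)$ are i.i.d.\ $N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/C_0,C_0]$. The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the design. Also $1/C_0\le\sigma\le C_0$ and $\|\beta\|\le C_0$.

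(B2) The population regression vector $\gamma$ has $s_r$ nonzero entries, and $(1+s_r)\ell\le n_1^{1/2-c_0}$.

(B3) The batch sizes are deterministic, and only batches with $N_b\le n_1^{C_0}$ are monitored. Each grid has at most $n_1^{C_0}$ points, all at most $C_0\sqrt{\ell/N_b}$.
\end{assumption}

\begin{theorem}\label{thm2}
Let Assumption~\ref{A2} hold, let $\eta=1/\log n_1$, and let $A$ be a sufficiently large constant.

(a) For any level-$\alpha$ boundary, which may depend on $n_1$, the intervals \eqref{waldCS} cover $\theta$ at all monitored batches simultaneously with probability at least $1-\alpha-o(1)$.

(b) With probability tending to one, there are $O(\log^2n_1)$ checkpoints.

(c) Take any deterministic monitored batch and grid point whose fit is unsaturated with probability tending to one. With $\widehat T$ and $\widehat\sigma_z$ used in \eqref{offline},
\[
\widehat\sigma_z\sqrt{I^{\off}}\,(\widehat\theta^{\,\off}-\theta)\to N(0,1)\quad\text{in distribution}.
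\]
\end{theorem}

\begin{remark}
Part (c) shows that \eqref{offline} gives the correct offline standard error. By Theorem~\ref{thm1}(a), the standard error $1/(\widehat\sigma_z\sqrt{I_b})$ is at most $1+\eta$ times as large. Apart from factors $1+o(1)$, monitoring therefore costs only the multiplier $u(I_b)/\sqrt{I_b}$, as it does for a normal mean. Compared with Han et al.\ (2021), there is no condition on $s_0$ and coverage is simultaneous. In exchange, the data are Gaussian and (B2) restricts $s_r$ in terms of the first batch.
\end{remark}

We now ask how much information any sequential procedure can have. Consider the model
\begin{equation}\label{iso}
y_i=\theta x_i+w_i^\top\beta+\eps_i,\qquad (x_i,w_i)\sim N(0,\mathrm{Id}_{p+1}),\qquad\eps_i\sim N(0,\sigma^2),
\end{equation}
with all rows and errors independent and $\sigma>0$ fixed and known. Let $n\to\infty$ be a time scale. We test $\theta=0$ against $\theta=h/\sqrt n$, and $p=p_n$ is arbitrary.

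Let $\beta$ have a prior $\Pi_n$, and write $\PP_h$ for the resulting law. Put $\cF_N=\sigma(w_i,y_i:i\le N)$, and let $\cG_N=\sigma(x_i,w_i,y_i:i\le N)$ be the data filtration. Under $\PP_0$, let $m_N$ and $\Gamma_N$ be the mean and covariance of $\beta$ given $\cF_N$. The Bayes prediction error is
\[
V_N=\sigma^2+\tr\Gamma_N .
\]

\begin{assumption}\label{A3}
Suppose that

(C1) The prior is supported on $\{\|\beta\|\le R\}$ for a fixed $R$.

(C2) There is a nonincreasing function $v$ on $(0,\infty)$, the learning curve, such that $V_N\to v(t)$ in $\PP_0$-probability whenever $N/n\to t$ and $v$ is continuous at $t$.
\end{assumption}

Define the two clocks
\[
\tau(t)=\frac{t}{v(t)},\qquad\tau_{\rm mg}(t)=\int_0^t\frac{ds}{v(s)} .
\]
Fix continuity points $0<t_1<\dots<t_K$ of $v$. Put $L_k=\lfloor nt_k\rfloor$ and $\tau_k=\tau(t_k)$. A \emph{Brownian rule} is a randomized stopping time $\kappa\in\{1,\dots,K,\infty\}$ for the observations $B(\tau_k)+h\tau_k$. Write $\PP_h^B$ for its law. In both experiments, stopping means rejecting $\theta=0$.

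\begin{theorem}\label{thm3}
Consider model \eqref{iso} under Assumption~\ref{A3}.

(a) Let $\nu_n$ be any stopping times of $(\cG_N)$. Every subsequence has a further subsequence along which, for some Brownian rule $\kappa$,
\[
\PP_h(\nu_n\le L_k)\to\PP_h^B(\kappa\le k)\qquad\text{for all }h\in\R\text{ and }k\le K .
\]

(b) Suppose also that $\log p\le n^{1/4}$ and that $\Pi_n$ is invariant under permutations of the coordinates. There are $\cG_{L_k}$-measurable statistics $(M_k^*,I_k^*)$, whose construction does not involve $\Pi_n$ or $v$, with the following properties.
\begin{itemize}
\item[(i)] They are invariant under permutations of the columns of $W$.
\item[(ii)] If $\theta=0$, then for every $\beta\in\R^p$ and conditionally on $\cF_{L_K}$, the $I_k^*$ are fixed and $(M_k^*)_{k\le K}$ has exactly the law of $(B(I_k^*))_{k\le K}$.
\item[(iii)] Under $\PP_h$, the vector $(M_k^*/\sqrt n,\ I_k^*/n)_{k\le K}$ converges in distribution to $(B(\tau_k)+h\tau_k,\ \tau_k)_{k\le K}$.
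\end{itemize}
\end{theorem}

In part (a) the procedure may know $\Pi_n$ and may look after every observation. The next theorem removes (C2) for a deterministic coefficient vector.

\begin{theorem}\label{thm4}
In model \eqref{iso}, let $\beta_n$ be any vectors with $\|\beta_n\|\le R$, and let $\Pi_n$ be uniform over the coordinate permutations of $\beta_n$. Every subsequence has a further subsequence along which Assumption~\ref{A3} holds.
\end{theorem}

\begin{remark}
A procedure that is invariant under permutations of the columns of $W$ has the same law under this prior as under $\beta=\beta_n$. Hence $\tau$ is the best clock at $\beta_n$ among invariant procedures, even those told the unordered entries of $\beta_n$. Theorem~\ref{thm3}(b) attains it without that knowledge. This is an efficiency statement in the sense of compound decision theory, and it requires neither sparsity nor independent coordinates.
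\end{remark}

Finally, consider tests that reject when a nonnegative supermartingale reaches $1/\alpha$.

\begin{theorem}\label{thm5}
Consider model \eqref{iso} under Assumption~\ref{A3}. For each $n$, let $(\mathcal E_N)$ be a nonnegative process with $\mathcal E_0=1$ that is a $(\cG_N)$-supermartingale under $\theta=0$ for every $\|\beta\|\le R$. Then, for all $t>0$ and $h\in\R$,
\[
\limsup_{n\to\infty}\PP_h\Big(\max_{N\le nt}\mathcal E_N\ge1/\alpha\Big)\le\Phi\Big(|h|\sqrt{\tau_{\rm mg}(t)}-\Phi^{-1}(1-\alpha)\Big).
\]
\end{theorem}

\begin{remark}
At a continuity point $t$, we have $\tau_{\rm mg}(t)<\tau(t)$ unless $v$ is constant on $(0,t]$. If $\beta$ can be estimated consistently on the time scale $n$, then $v\equiv\sigma^2$ and both clocks equal $t/\sigma^2$. This is why the distinction does not arise in the classical theory or under the sparsity conditions of ODL.
\end{remark}

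\section{Examples}\label{sec4}

\subsection{The uncombined estimators are not Brownian}

In model \eqref{iso}, take $\beta=0$, $\sigma=1$ and $\vartheta=\theta=0$. Let $N_1=ap$ and $N_2=(1+a)p$, with $a>0$ fixed and $p\to\infty$.

At the first look take $\lambda=2\sqrt{\log p/N_1}$. With probability tending to one the lasso fit is zero, so $r_1=(\eps_1,\dots,\eps_{N_1})$. At the second look take $\lambda=0$, so $r_2=P^\perp\eps$ is the least squares residual. Both fits have $I^{\off}=ap\,(1+o_{\PP}(1))$. Brownian behavior would make the correlation of the two standardized scores tend to one.

Their conditional correlation is $\langle r_1,r_2\rangle/(\|r_1\|\|r_2\|)$. Each diagonal entry of $P^\perp$ has a beta law with mean $a/(1+a)$ and variance $O(1/p)$. Hence $\langle r_1,r_2\rangle=N_1a/(1+a)+o_{\PP}(p)$, and the correlation tends to $a/(1+a)$.

For small $a$ the two looks are nearly independent. Take a boundary of exact level $\alpha$ that equals $c\sqrt t$ in a small relative neighborhood of $ap$ and is infinite elsewhere. The uncombined scores cross it with probability close to $2\alpha-\alpha^2$.

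\subsection{The gap between the two clocks}

Let $n=p$, and let $\beta\sim N(0,\rho^2\mathrm{Id}/p)$ be conditioned on $\|\beta\|\le2\rho$. The excluded event has exponentially small probability, so
\[
V_N=\sigma^2+\tr\,(p\rho^{-2}\mathrm{Id}+\sigma^{-2}W^\top W)^{-1}+o_{\PP}(1).
\]
By the Marchenko--Pastur law, Assumption~\ref{A3} holds with $v(t)$ the root above $\sigma^2$ of
\[
\frac1{v-\sigma^2}=\frac1{\rho^2}+\frac tv .
\]
As $\rho\to\infty$, we get $\sigma^2/v(t)\to(1-1/t)_+$. Therefore, for $t>1$,
\[
\frac{\tau_{\rm mg}(t)}{\tau(t)}\to1-\frac{\log t}{t-1}.
\]
The limit is about $0.31$ at $N=2p$ and $0.09$ at $N=1.2p$, and it tends to zero as $t\downarrow1$. The sequential $t$-test has information $(N-p)/\sigma^2$ for $N>p$. This is consistent with Theorem~\ref{thm5}, because its likelihood ratio is a martingale only in a coarser filtration.

\section{Discussion}\label{sec5}

Under the Gaussian conditions above, a regression coefficient can be monitored continuously with the offline standard error, whether or not the nuisance coefficients are sparse. In the isotropic model, the optimal clock values every past observation at the current prediction error. A test supermartingale can value each observation only at the prediction error that held when it arrived.

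Theorem~\ref{thm1} also bears on the variable selection question raised by Han et al.\ (2021). For a Gaussian design with known covariance and independent errors, apply it to each covariate with $\vartheta=0$ and level $\alpha/(p+1)$. The probability of ever selecting a null variable is then at most $\alpha$. A variable dropped by an early lasso fit remains eligible at every later batch.

Several questions remain. The procedure of Theorem~\ref{thm3}(b) uses posterior means that we do not know how to compute efficiently, and we do not claim that the lasso procedure attains the optimal clock. Theorem~\ref{thm2} is limited to a polynomial horizon. All the proofs use Gaussianity, and we have not studied finite-sample power numerically.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. Preprint.
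\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6.
\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.
\item Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51.
\item Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
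\item Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.
\item Gr\"unwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. \emph{J. Amer. Statist. Assoc.} 119.
\item Han, R., Luo, L., Lin, Y. and Huang, J. (2021). Online debiased lasso for streaming data. arXiv:2106.05925.
\item Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024). Adaptive debiased lasso in high-dimensional generalized linear models with streaming data. arXiv:2405.18284.
\item Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. Preprint.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
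\item Jennison, C. and Turnbull, B. W. (1997). Group-sequential analysis incorporating covariate information. \emph{J. Amer. Statist. Assoc.} 92.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37.
\item Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. \emph{Biometrika} 109.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\item Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. M. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. \emph{Internat. J. Approx. Reason.} 141.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.
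\item Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory} 65.
\item Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41.
\item Scharfstein, D. O., Tsiatis, A. A. and Robins, J. M. (1997). Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. \emph{J. Amer. Statist. Assoc.} 92.
\item Shaer, S., Maman, G. and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. \emph{AISTATS}.
\item Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.
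\item Van Lancker, K., Betz, J. and Rosenblum, M. (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. Preprint.
\item Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. \emph{Biometrika} 109.
\item Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.
\end{list}}

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. We first prove Theorems~\ref{thm1} and~\ref{thm2}.

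\begin{proof}[Proof of Theorem~\ref{thm1}]
(a) We have $I_b=\sup_a(2a^\top\mathbf d-a^\top Ga)$. A new checkpoint enlarges the set of vectors $a$, so $I_b$ cannot decrease. Taking $a$ supported on the last checkpoint gives $I_b\ge I_K^{\off}/(1+\eta)$. By the checkpoint rule, every unsaturated fit so far has $I^{\off}\le(1+\eta)I_K^{\off}$.

(b) Take $\vartheta=\theta$ and condition on the sequence $(w_i,\tilde y_i)$. This fixes all checkpoints and leaves the $z_i$ i.i.d.\ normal. Let $\xi_k$ be further independent standard normal variables, and set
\[
T_k^\circ=T_k/\sigma_z+\sqrt\eta\,\|r_k\|\xi_k .
\]
The vector $\mathbf T^\circ$ is centered Gaussian with covariance $G$. Put $M_b^\circ=\mathbf d^\top G^{-1}\mathbf T^\circ$. Then $\Cov(M_b^\circ,T_k^\circ)=d_k$ for each checkpoint $k$ kept by batch $b$. Hence $\Cov(M_b^\circ,M_{b'}^\circ)=I_{b'}$ for $b'\le b$, and $(M_b^\circ)$ has the law of $(B(I_b))$.

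The process $M^\circ$ is the sum of the centered Gaussian process $M/\sigma_z$ and an independent process. Anderson's (1955) inequality states that adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. So, for each $b_0$,
\[
\PP\{|M_b|\le\sigma_zu(I_b),\ b\le b_0\}\ge\PP\{|M_b^\circ|\le u(I_b),\ b\le b_0\}\ge1-\alpha .
\]
Let $b_0\to\infty$ and remove the conditioning.
\end{proof}

The lasso residual is the projection of $\tilde y$ onto the polyhedron $\{r:\|W^\top r\|_\infty\le N\lambda\}$. For almost every $\tilde y$, its Jacobian is an orthogonal projection of rank $d=N-\operatorname{rank}(W_{\mathcal A})$ (Tibshirani and Taylor, 2012). The next lemma is an exponential counterpart of the second-order Stein formula of Bellec and Zhang (2021).

\begin{lemma}\label{lem1}
Fix $W$, $\lambda$ and $\mu\in\R^N$. Let $\tilde y=\mu+\tilde\sigma\xi$ with $\xi\sim N(0,\mathrm{Id}_N)$, and put $D=\langle\xi,r\rangle/\tilde\sigma-d$. For $|t|\le1/2$,
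\[
\E\exp\big\{tD-t^2\big(\|r\|^2/(2\tilde\sigma^2)+N\big)\big\}\le1 .
\]
\end{lemma}

\begin{proof}
The map $f(\xi)=r/\tilde\sigma$ is $1$-Lipschitz, so $\xi\mapsto\xi-tf(\xi)$ is a bi-Lipschitz bijection of $\R^N$. Its Jacobian determinant is $(1-t)^d$ almost everywhere. A change of variables in the Gaussian integral gives
\[
\E\big[\exp\{t\langle\xi,f\rangle-t^2\|f\|^2/2\}\,(1-t)^d\big]=1 .
\]
Now use $\log(1-t)\ge-t-t^2$ and $d\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{Step 1: the projection.} We use the standard lasso bounds (Bickel, Ritov and Tsybakov, 2009), with the restricted eigenvalue condition supplied by Raskutti, Wainwright and Yu (2010). For large $A$ and $N\ge Cs_r\ell$, they give
\begin{equation}\label{node}
\|W^\top z\|_\infty\le C\sqrt{N\ell},\qquad
\|\widehat\gamma-\gamma\|_1\le Cs_r\sqrt{\ell/N},\qquad
\|W(\widehat\gamma-\gamma)\|^2\le Cs_r\ell,
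\end{equation}
except with probability $Cn_1^{-C_0-1}+Ce^{-cN}$. By a union bound, \eqref{node} holds at all monitored $N=N_b$ with probability tending to one. It implies $\big|\|\widehat z\|^2-\|z\|^2\big|\le Cs_r\ell$. With (B2) and chi-square tail bounds, we obtain, again at all monitored batches with probability tending to one,
\begin{equation}\label{sig}
|\widehat\sigma_z^2-\sigma_z^2|\le C\sqrt{\log n_1/N_b}.
\end{equation}

\emph{Step 2: the reference value.} On the first batch, $\check\theta-\theta=\widehat z^\top(W\beta+\eps)/\widehat z^\top x$. By \eqref{node} and the Cauchy--Schwarz inequality, the numerator is $O_{\PP}(\sqrt{n_1(1+s_r)\ell})$ and the denominator is $n_1\sigma_z^2(1+o_{\PP}(1))$. Thus $\check\theta-\theta=O_{\PP}(n_1^{-1/4})$.

Let $\vartheta^*$ be the lattice point nearest to $\theta$. Since $U$ is uniform and independent of the data,
\[
\PP(\vartheta\ne\vartheta^*)\le\E\min\{1,\ n_1^{1/8}|\check\theta-\theta|\}\to0 .
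\]
We may therefore analyze the procedure run with $\vartheta^*$, conditionally on $U$. Then $\delta=\theta-\vartheta^*$ is deterministic and $|\delta|\le n_1^{-1/8}$.

We have $\tilde y=W(\beta+\delta\gamma)+\tilde\eps$, where $\tilde\eps=\eps+\delta z$ has entries of variance $\tilde\sigma^2=\sigma^2+\delta^2\sigma_z^2$. Gaussian regression of $z$ on $\tilde\eps$ gives
\begin{equation}\label{zdec}
z=\frac{\delta\sigma_z^2}{\tilde\sigma^2}\,\tilde\eps+\frac{\sigma\sigma_z}{\tilde\sigma}\,g ,
\end{equation}
where $g$ is a standard normal sequence independent of $(w_i,\tilde y_i)_{i\ge1}$.

\emph{Step 3: the residuals.} With probability tending to one, $\|\tilde y\|^2+\|\tilde\eps\|^2\le CN$ for all $N\ge n_1$. Also $\|r\|\le\|\tilde y\|$. Apply Lemma~\ref{lem1} conditionally on $W$ with $t=\pm\sqrt{\log n_1/N}$. Markov's inequality and a union bound over at most $n_1^{2C_0}$ fits show that, with probability tending to one, every fit satisfies
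\[
|D|=\big|\langle\tilde\eps,r\rangle/\tilde\sigma^2-d\big|\le C\sqrt{N\log n_1}.
\]
For an unsaturated fit this gives $d/2\le\langle\tilde\eps,r\rangle/\tilde\sigma^2\le C\sqrt N\|r\|$. Consequently,
\begin{equation}\label{rbound}
\|r\|\ge c\eta\sqrt N,\qquad c\eta^2N\le I^{\off}\le CN .
\end{equation}
The information grows by a factor of at least $1+\eta$ between checkpoints. Hence $K\le C\eta^{-1}\log n_1$, which proves (b).

\emph{Step 4: the scores.} By \eqref{zdec},
\begin{equation}\label{Tdec}
\widehat T=\delta\sigma_z^2d+\frac{\sigma\sigma_z}{\tilde\sigma}\,g^\top r+\Delta,\qquad
\Delta=\delta\sigma_z^2D-(\widehat\gamma-\gamma)^\top W^\top r .
\end{equation}
Since $\|W^\top r\|_\infty\le N\lambda\le C_0\sqrt{N\ell}$, the bounds \eqref{node} and \eqref{rbound} give, for every unsaturated fit,
\[
|\Delta|/\|r\|\le\zeta:=C\eta^{-1}\big(n_1^{-1/8}\sqrt{\log n_1}+n_1^{-c_0}\big).
\]
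Part (c) follows from \eqref{sig}, \eqref{rbound} and \eqref{Tdec}, because $g^\top r/\|r\|$ is standard normal and $\tilde\sigma/\sigma\to1$.

For (a), let $M_b'$ be defined by \eqref{combine} with $g^\top r_k$ in place of $T_k$. The checkpoints depend only on $(W,\tilde y)$. The proof of Theorem~\ref{thm1}(b) therefore shows that $|M_b'|\le u(I_b)$ for all $b$ with probability at least $1-\alpha$. With $\boldsymbol\Delta=(\Delta_k)$, equation \eqref{Tdec} gives
\[
\widehat\sigma_z^2I_b(\widehat\theta_b-\theta)=\frac{\sigma\sigma_z}{\tilde\sigma}M_b'+\mathbf d^\top G^{-1}\boldsymbol\Delta+\delta I_b(\sigma_z^2-\widehat\sigma_z^2).
\]
Since $G\succeq\eta\operatorname{diag}(\|r_k\|^2)$, the Cauchy--Schwarz inequality and \eqref{rbound} yield
\[
|\mathbf d^\top G^{-1}\boldsymbol\Delta|\le\zeta\sqrt{KI_b/\eta},\qquad I_b\le CKN_b/\eta .
\]
Together with \eqref{sig}, these bounds show that the last two terms are $o(\eta)\sqrt{I_b}$, uniformly in $b$. Finally, $\sigma\le\tilde\sigma$, $\sigma_z/\widehat\sigma_z=1+o(\eta)$ and $\sqrt{I_b}\le Cu(I_b)$. For large $n_1$ we conclude that $\widehat\sigma_zI_b|\widehat\theta_b-\theta|\le(1+\eta)u(I_b)$ at all monitored batches.
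\end{proof}

The remaining proofs concern model \eqref{iso} under (C1). Expectations are under $\PP_0$ unless stated otherwise. Note that $\sigma^2\le V_N\le\sigma^2+R^2$, and that for $N\le N'$,
\begin{equation}\label{mart}
\E\|m_{N'}-m_N\|^2=\E V_N-\E V_{N'} .
\end{equation}

Let $f_i$ be the density of $y_i$ given $\cF_{i-1}$ and $w_i$. Put $H_i=-\log f_i(y_i)$ and $e_i=y_i-w_i^\top m_{i-1}$. Let $\beta'$ be an independent draw from the posterior given $\cF_{i-1}$. Jensen's inequality gives
\[
0\le H_i-\log(\sqrt{2\pi}\sigma)\le\E[(y_i-w_i^\top\beta')^2\mid\cF_i]/(2\sigma^2).
\]
Given $\beta$ and $\beta'$, the variable $y_i-w_i^\top\beta'$ is centered normal with variance at most $\sigma^2+4R^2$. The same holds for $e_i$ given $\beta$ and $\cF_{i-1}$. Thus $H_i$ and $e_i$ have bounded moments of every order.

From now on, $r_N=y-Wm_N=\E[(\eps_1,\dots,\eps_N)\mid\cF_N]$ denotes the posterior residual, with entries $r_{N,i}$. These entries also have bounded moments of every order.

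The next lemma adapts an idea of Reeves and Pfister (2019): fresh observations force the posterior to decorrelate. Its second part is the projection argument of Diaconis and Freedman (1984).

\begin{lemma}\label{lem2}
(i) $\sum_{N\ge0}\E\|\Gamma_N\|_F^2\le3R^2(\sigma^2+R^2)$.

(ii) Suppose that $N\to\infty$ and $\E\|\Gamma_N\|_F\to0$. For $j\in\{1,2\}$, let $f$ be the density of $e=(y_i-w_i^\top m_N)_{N<i\le N+j}$ given $\cF_N$ and $w_{N+1},\dots,w_{N+j}$. Let $\phi$ be the $N(0,V_N\mathrm{Id}_j)$ density. Then $f-\phi$ and its derivatives of order at most two tend to zero uniformly on $\R^j$, in probability.
\end{lemma}

\begin{proof}
(i) Put $a=\beta-m_N$ and $q=\Gamma_Nw_{N+1}e_{N+1}$. The vector $q$ is $\cF_{N+1}$-measurable, so
\[
\E[\langle m_{N+1}-m_N,q\rangle\mid\cF_N]=\E[\langle a,q\rangle\mid\cF_N]=\|\Gamma_N\|_F^2 .
\]
The Gaussian fourth-moment formula gives $\E[\|q\|^2\mid\cF_N]\le\|\Gamma_N\|_F^2(\sigma^2+3\tr\Gamma_N)$. By the Cauchy--Schwarz inequality,
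\[
\|\Gamma_N\|_F^2\le3(\sigma^2+R^2)\,\E[\|m_{N+1}-m_N\|^2\mid\cF_N].
\]
Sum over $N$ and use \eqref{mart}.

(ii) Let $a'$ be a conditionally independent copy of $a$ given $\cF_N$. Then $\E\langle a,a'\rangle^2=\E\|\Gamma_N\|_F^2\to0$. The statistic $N^{-1}\sum_{i\le N}y_i^2-\sigma^2$ estimates $\|\beta\|^2$ with mean squared error at most $C/N$. Hence
\begin{equation}\label{shell}
\E\big(\|\beta\|^2-\E[\|\beta\|^2\mid\cF_N]\big)^2\le C/N .
\end{equation}
Moreover,
\[
\|a\|^2-\tr\Gamma_N=\|\beta\|^2-\E[\|\beta\|^2\mid\cF_N]-2\langle m_N,a\rangle,
\]
and $\E\langle m_N,a\rangle^2\le R^2\E\|\Gamma_N\|_F$. So $\|a\|^2-\tr\Gamma_N\to0$ in probability.

Let $\psi(s)$ be the characteristic function of $(w_i^\top a)_{N<i\le N+j}$, under the same conditioning as $f$. Put $\psi_0(s)=\exp(-\|s\|^2\tr\Gamma_N/2)$. Integrating out the new rows gives
\[
\E|\psi(s)-\psi_0(s)|^2=\E\Big[e^{-\|s\|^2\|a-a'\|^2/2}-2\psi_0(s)e^{-\|s\|^2\|a\|^2/2}+\psi_0(s)^2\Big]\to0 .
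\]
By Fourier inversion, the suprema in the statement are at most
\[
C\int(1+\|s\|^2)\,e^{-\sigma^2\|s\|^2/2}\,|\psi(s)-\psi_0(s)|\,ds .
\]
The expectation of this integral tends to zero by dominated convergence.
\end{proof}

\begin{lemma}\label{lem3}
Let Assumption~\ref{A3} hold and let $N/n\to t$, a continuity point of $v$. Then $\E\|\Gamma_N\|_F\to0$. Let $\eps'$ be a conditionally independent copy of $\eps=(\eps_1,\dots,\eps_N)$ given $\cF_N$, and let $N'\ge N$. Each of
\[
\|r_N\|^2/n,\qquad\langle r_N,\eps\rangle/n,\qquad\langle\eps,\eps'\rangle/n,\qquad\langle r_N,r_{N'}\rangle/n
\]
converges to $\sigma^4\tau(t)$ in $L^2$.
\end{lemma}

\begin{proof}
Take $\omega>0$ such that $v$ is continuous at $t+\omega$. By Lemma~\ref{lem2}(i), there is $J\in[N,N+\omega n]$ with $\E\|\Gamma_J\|_F\to0$. Since $\Gamma_N=\E[\Gamma_J\mid\cF_N]+\Cov(m_J\mid\cF_N)$, equation \eqref{mart} gives
\[
\limsup\E\|\Gamma_N\|_F\le v(t)-v(t+\omega).
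\]
Letting $\omega\downarrow0$ proves the first claim. The same argument applies to $N-2$.

Apply Lemma~\ref{lem2}(ii) at $N-2$ with $j=2$. Then $e$ converges in law to $N(0,v(t)\mathrm{Id}_2)$. Let $\Xi=\Cov(\eps\mid\cF_N)$. Tweedie's formulas state that
\[
(r_{N,N-1},r_{N,N})=-\sigma^2\nabla\log f(e),\qquad\Xi_{N-1,N}=\sigma^4\partial_1\partial_2\log f(e).
\]
Hence the first pair converges in law to $N(0,\sigma^4v(t)^{-1}\mathrm{Id}_2)$, and $\Xi_{N-1,N}\to0$ in probability. All these variables have bounded moments of every order, so their moments converge as well.

The rows are exchangeable. It follows that $\|r_N\|^2/N\to\sigma^4/v(t)$ in $L^2$ and that $\E\|\Xi\|_F^2=o(n^2)$. The second and third limits now follow from
\[
\E\langle r_N,\eps-r_N\rangle^2=\E[r_N^\top\Xi r_N]=o(n^2),\qquad
\E\langle\eps-r_N,\eps'-r_N\rangle^2=\E\|\Xi\|_F^2 .
\]
The fourth follows from $\langle r_N,r_{N'}\rangle=\E[\langle r_N,\eps\rangle\mid\cF_{N'}]$.
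\end{proof}

\begin{lemma}\label{lem4}
Under the conditions of Lemma~\ref{lem3}, let $Z_N(h)$ be the likelihood ratio of $\PP_h$ to $\PP_0$ on $\cG_N$, and let $S_N=x^\top r_N/(\sigma^2\sqrt n)$. Then
\[
Z_N(h)=\exp\{hS_N-h^2\tau(t)/2\}+o_{\PP}(1).
\]
\end{lemma}

\begin{proof}
Put $\delta=h/(\sigma^2\sqrt n)$. Bayes' formula gives
\[
Z_N(h)=\E\big[\exp(\delta x^\top\eps-\delta^2\sigma^2\|x\|^2/2)\mid\cG_N\big].
\]
Let $\tilde Z$ be the same expression with $\|\eps\|^2$ in place of $\sigma^2\|x\|^2$. The quantity $\E e^{2\delta x^\top\eps}=\E e^{2\delta^2\|\eps\|^2}$ is bounded, and $\delta^2(\sigma^2\|x\|^2-\|\eps\|^2)\to0$ in probability. By the Cauchy--Schwarz inequality, $\E|Z_N(h)-\tilde Z|\to0$.

Let $Z^*=\exp(\delta x^\top r_N-\delta^2\|r_N\|^2/2)$. Under $\PP_0$, the vector $x$ is independent of $(W,\beta,\eps)$. Integrating it out gives
\[
\E(\tilde Z-Z^*)^2=\E\big[e^{\delta^2\langle\eps,\eps'\rangle}-2e^{\delta^2\langle\eps,r_N\rangle}+e^{\delta^2\|r_N\|^2}\big].
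\]
By Lemma~\ref{lem3}, the three exponentials have the same limit in probability. Each has second moment at most $\E e^{2\delta^2\|\eps\|^2}$, so the right side tends to zero. Finally, $\delta^2\|r_N\|^2\to h^2\tau(t)$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Given $\cF_{L_K}$, the vector $(S_{L_k})$ is centered Gaussian under $\PP_0$. By Lemma~\ref{lem3}, its covariance tends to $\min(\tau_k,\tau_l)$. So it converges in law to $(B_k)=(B(\tau_k))$. Put $Y_k(h)=\exp(hB_k-h^2\tau_k/2)$. By Lemma~\ref{lem4}, $Z_{L_k}(h)$ converges jointly to $Y_k(h)$. Both have mean one, so $Z_{L_k}(h)$ is uniformly integrable.

(a) We follow the usual representation argument; compare Hirano and Porter (2023). Let $\kappa_n=\min\{k:\nu_n\le L_k\}$. Pass to a subsequence along which $((S_{L_k}),\kappa_n)$ converges in law to $((B_k),\kappa)$ under $\PP_0$. Let $\mathcal H_k$ be generated by $B_l$ and $1\{\kappa=l\}$ for $l\le k$.

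The process $Z_N(h)$ is a $(\cG_N)$-martingale. Test this identity against bounded continuous functions and use uniform integrability. We obtain $\E[Y_{k+1}(h)\mid\mathcal H_k]=Y_k(h)$ for all $h$. This determines the conditional Laplace transform of $B_{k+1}-B_k$, and shows that this increment is independent of $\mathcal H_k$.

It follows that $\pi_k=\PP(\kappa=k\mid B_1,\dots,B_K)$ depends only on $B_1,\dots,B_k$. The $\pi_k$ therefore define a Brownian rule. For every $h$,
\[
\PP_h(\kappa_n=k)=\E[1\{\kappa_n=k\}Z_{L_k}(h)]\to\E[\pi_kY_k(h)]=\PP_h^B(\kappa=k).
\]

(b) \emph{Step 1: a working prior.} We use a covering argument in the style of Yang and Barron (1999). Let $\omega=n^{-1/3}$ and $J=\lceil\omega^{-1}\log(\sqrt p/\omega)\rceil$. Round each coordinate of $\beta$ toward zero to the set
\[
\{0\}\cup\{\pm R(1-\omega)^j:0\le j\le J\}.
\]
This moves $\beta$ by at most $2\omega R$. The rounded vectors in the ball fall into $Q\le(p+1)^{2J+3}$ permutation orbits, and $\log Q=O(n^{5/6})$.

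Let $\Pi^*$ choose an orbit uniformly, and then a point of that orbit uniformly. The rounded version of $\Pi_n$ is exchangeable, so it is at most $Q\Pi^*$. Let $f_i^*$ and $r_i^*$ be the analogues of $f_i$ and $r_i$ computed under $\Pi^*$. By the chain rule and the joint convexity of Kullback--Leibler divergence,
\begin{equation}\label{redund}
\sum_{i\le L_K}\E\,\mathrm{KL}(f_i,f_i^*)\le\log Q+\frac{L_K(2\omega R)^2}{2\sigma^2}=O(n^{5/6}).
\end{equation}

\emph{Step 2: the working residuals.} Let $i$ be uniform on the integers in the window $(L_k-n^{9/10},L_k]$, independently of the data. By \eqref{redund}, $\E\,\mathrm{KL}(f_i,f_i^*)\to0$. Pinsker's inequality gives $\E\|f_i-f_i^*\|_1\to0$.

The Fourier transform of $f_i-f_i^*$ is bounded by $\min\{\|f_i-f_i^*\|_1,\,2e^{-\sigma^2s^2/2}\}$. Hence this difference and its derivative tend to zero uniformly, in probability. Since $H_i$ is bounded in $L^2$, the value $f_i(y_i)$ is bounded away from zero in probability. Tweedie's formula $r_{i,i}=-\sigma^2(\log f_i)'(y_i)$ now shows that $r_{i,i}-r_{i,i}^*\to0$ in probability.

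For uniform integrability, apply Jensen's inequality under the working posterior, as in Jiang and Zhang (2009):
\[
\frac{(r_{i,i}^*)^2}{2\sigma^2}\le-\log\{\sqrt{2\pi}\sigma f_i^*(y_i)\}
=H_i-\log(\sqrt{2\pi}\sigma)+\log\frac{f_i(y_i)}{f_i^*(y_i)} .
\]
The last term has mean absolute value at most $\E\,\mathrm{KL}(f_i,f_i^*)+\E\|f_i-f_i^*\|_1$, which tends to zero. So $(r_{i,i}^*)^2$ is uniformly integrable and $\E(r_{i,i}-r_{i,i}^*)^2\to0$.

By exchangeability of the rows, $\E\|r_i-r_i^*\|^2=o(n)$. Lemma~\ref{lem3} applies to every sequence of indices in the window, so $\E\|r_i-r_{L_k}\|^2=o(n)$ as well. Let $\bar r_k$ be the average of $r_i^*$ over the window. By convexity,
\begin{equation}\label{close}
\E\|\bar r_k-r_{L_k}\|^2=o(n).
\end{equation}

\emph{Step 3: the statistics.} Let $q_k$ be the component of $\bar r_k$ orthogonal to $\bar r_1,\dots,\bar r_{k-1}$. Define
\[
M_k^*=\sigma^{-2}\sum_{l\le k}x^\top q_l,\qquad I_k^*=\sigma^{-4}\sum_{l\le k}\|q_l\|^2 .
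\]
They involve only the data, $n$, $\sigma$, $R$ and the look times. Property (i) holds because $\Pi^*$ is exchangeable. Property (ii) holds because the $q_l$ are orthogonal and $\cF_{L_K}$-measurable, while $x$ is independent of $\cF_{L_K}$ when $\theta=0$.

By \eqref{close} and Lemma~\ref{lem3}, $\langle\bar r_k,\bar r_l\rangle/n\to\sigma^4\min(\tau_k,\tau_l)$ in probability. This matrix is nonsingular, since $\tau$ is strictly increasing. Hence $\|q_k-(\bar r_k-\bar r_{k-1})\|=o_{\PP}(\sqrt n)$, where $\bar r_0=0$. Under $\PP_0$ we conclude that $M_k^*/\sqrt n=S_{L_k}+o_{\PP}(1)$ and $I_k^*/n\to\tau_k$. Lemma~\ref{lem4} and Le Cam's third lemma give (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
The sequence $\E V_N$ is bounded and nonincreasing in $N$. By Helly's theorem, there are a subsequence and a nonincreasing $v$ such that $\E V_N\to v(t)$ whenever $N/n\to t$, a continuity point. It remains to show that $V_N$ concentrates.

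Let $F_N=\sum_{i\le N}H_i$, the negative log marginal density of $y$ given $W$. The $H_i$ are invariant under permutations of the columns of $W$. Their law under $\PP_0$ is therefore their law under $\beta=\beta_n$, where the rows are i.i.d. Deleting any one row changes $F_N$ by a variable distributed as $H_N$. The Efron--Stein inequality gives
\begin{equation}\label{ES}
\operatorname{Var}(F_N)\le N\,\E H_N^2\le CN .
\end{equation}

Take $\omega>0$ such that $v$ is continuous at $t+\omega$, and consider the window $N<i\le N+\omega n$. By Lemma~\ref{lem2}(i), $\E\|\Gamma_{i-1}\|_F^2\le n^{-1/2}$ for all but $O(\sqrt n)$ indices. For the remaining indices, Lemma~\ref{lem2}(ii) and the moment bounds show that
\[
H_i-\tfrac12\log(2\pi V_{i-1})-e_i^2/(2V_{i-1})\to0\quad\text{in }L^1,\text{ uniformly in }i.
\]
The variables $e_i^2/V_{i-1}-1$ are martingale differences with bounded variance. Together with \eqref{ES}, this shows that the window average of $\log V_{i-1}$ differs from a deterministic number by $o(1)$ in $L^1$.

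Next, $V_i=\sigma^2+\E[\|\beta\|^2\mid\cF_i]-\|m_i\|^2$. By \eqref{mart} and \eqref{shell}, uniformly over the window,
\[
\E|V_i-V_N|\le2R\sqrt{v(t)-v(t+\omega)}+o(1).
\]
Thus $\log V_N$ is within $C\sqrt{v(t)-v(t+\omega)}+o(1)$ of a deterministic number in $L^1$. Let $\omega\downarrow0$. Since $V_N$ is bounded above and below, $V_N-\E V_N\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
Let $\theta=h/\sqrt n$ and $N=\lfloor nt\rfloor$. Define a law $\mathbb Q$ one observation at a time. At step $i$, draw $\beta'$ afresh from the $\PP_h$-posterior given $\cG_{i-1}$. Then generate observation $i$ from the null model with coefficient $\beta'$.

For each $\beta$, the supermartingale inequality at step $i$ holds for Lebesgue-almost every past. By Fubini's theorem, for almost every past it holds for $\Pi_n$-almost every $\beta$. It can therefore be averaged over the posterior. So $(\mathcal E_i)$ is a supermartingale under $\mathbb Q$. Ville's inequality gives $\mathbb Q(\Omega_n)\le\alpha$, where $\Omega_n=\{\max_{i\le N}\mathcal E_i\ge1/\alpha\}$.

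Under $\PP_h$, the sequence $(w_i,y_i-\theta x_i)$ has the null law and is independent of $(x_i)$. Compute $f_i$, $r_{i,i}$, $e_i$ and $V_i$ from this sequence. The density of $\mathbb Q$ with respect to $\PP_h$ on $\cG_N$ is $\prod_{i\le N}(1+X_i)$, where
\[
1+X_i=\frac{f_i(y_i)}{f_i(y_i-\theta x_i)}
=\E_h\Big[\exp\Big(-\frac{\theta x_i\eps_i}{\sigma^2}-\frac{\theta^2x_i^2}{2\sigma^2}\Big)\,\Big|\,\cG_i\Big].
\]
Taylor's formula gives $X_i=-\theta x_ir_{i,i}/\sigma^2+X_i'$ with $\E_h(X_i')^2\le C\theta^4$. Both $X_i$ and $x_ir_{i,i}$ are martingale differences, so $X_i'$ is one too. Hence $\sum X_i'$ and $\sum(X_i')^2$ tend to zero in probability. The fourth-moment bounds also give $\max_i|X_i|\to0$ in probability.

Suppose $i/n\to s$, a continuity point of $v$. Lemmas~\ref{lem2} and~\ref{lem3} and Tweedie's formula give $r_{i,i}-\sigma^2e_i/V_{i-1}\to0$ in $L^2$. By dominated convergence in $s$, and since $\E[e_i^2\mid\cF_{i-1}]=V_{i-1}$,
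\[
\frac1{n\sigma^4}\sum_{i\le N}r_{i,i}^2=\frac1n\sum_{i\le N}\frac1{V_{i-1}}+o_{\PP}(1)\to\tau_{\rm mg}(t).
\]

Put $a=|h|\sqrt{\tau_{\rm mg}(t)}$. The $x_i$ are standard normal and independent of the $r_{i,i}$. Therefore $\sum X_i\to N(0,a^2)$ in law and $\sum X_i^2\to a^2$ in probability. So $\log(d\mathbb Q/d\PP_h)$ converges in law under $\PP_h$ to $Z\sim N(-a^2/2,a^2)$. For every $c>0$,
\[
\PP_h(\Omega_n)\le c\,\mathbb Q(\Omega_n)+\E_h\Big(1-c\frac{d\mathbb Q}{d\PP_h}\Big)_+\le c\alpha+\E(1-ce^Z)_++o(1).
\]
By the Neyman--Pearson lemma for a normal shift of size $a$, the infimum of $c\alpha+\E(1-ce^Z)_+$ over $c$ is $\Phi(a-\Phi^{-1}(1-\alpha))$.
\end{proof}

\end{document}
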